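# Optimal Trade-off Between Samples and Communication Rounds in the Distributed Scenario Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples a network needs to solve a robust convex optimization (RCO) problem in which each of $m$ nodes has its own uncertain constraint and its own distribution. The goal is a single decision in $\mathbb R^n$ that violates the constraint of every node with probability at most $\epsilon$ and costs no more than the robust optimum. The standard scenario approach takes about $n/\epsilon$ samples per node. We show that, with $r$ rounds of communication, an average of $n/(\epsilon\min\{r,n\})$ samples per node is necessary and sufficient, up to logarithmic factors, whenever $\min\{r,n\}\le\sqrt m$. For $m\ge n^2$ this covers every $r$. The upper bound applies to linear, conic quadratic and matrix inequality constraints, and needs no interior point or Lipschitz condition. The lower bound holds for linear constraints and unlimited messages. If the cost is compared with the chance-constrained optimum at level $\epsilon/\rho$, the optimal saving is a factor $\min\{r,\rho\}$, as long as this factor is at most $\sqrt{\min\{m,n\}}$. Matching bounds for cycles, grids and graphs of small diameter are included.

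## I. Introduction

In a robust convex optimization (RCO) problem, a decision has to satisfy a convex constraint for all values of an uncertain parameter. The scenario approach [2], [3] enforces the constraint only at randomly sampled values. With $n$ decision variables, about $n/\epsilon$ samples give a violation probability of at most $\epsilon$, whatever the distribution and the conditioning of the problem.

You, Tempo and Xie [1], like Carlone et al. [4], spread these samples over $m$ processors. All processors sample the same constraint from the same distribution, so each needs only a $1/m$ share. Example 2 of [1] also introduces problems in which every node has its own constraint and its own uncertainty. There the samples of one node say nothing about the distribution of another, and the available a priori rule asks for about $n/\epsilon$ samples at *each* node [5]. It is natural to ask whether cooperation can still reduce the sampling load, and how much communication this takes.

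In this paper, we prove that $r$ rounds of communication reduce the load by a factor of order $r$ and by no more, up to logarithmic factors, for all $r\le\min\{n,\sqrt m\}$. The algorithm that attains this rate has three steps.

First, the nodes solve a sequence of small scenario problems, and a node doubles its sample whenever the current solution fails its validation test. Each solution may be poor for many nodes, but each node finds only logarithmically many solutions poor. Doubling comes from Clarkson's algorithm [13] and from collaborative learning [8]–[10]. Reusing a validation set until it fails is an idea from adaptive data analysis [14].

Second, we show that some weighted average of these solutions is good for *all* nodes. This is the main new step. The weights are obtained by repeatedly halving any weight to which a node objects. If every weight were halved, a random thinning of the weights would give a point that fits the samples and yet is poor for more nodes than its $n$ degrees of freedom allow.

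Third, suitable weights are located by a second run of the doubling procedure, followed by Helly's theorem, whose use in proper learning goes back to works such as [15].

For the lower bounds, we encode hidden symbols in linear constraints so that reading one symbol takes many samples. Many nodes share the same decision variables, which keeps the dimension small. We apply this encoding to pointer chasing [16] and to a search problem built on an expander [17].

The paper proceeds as follows. Section II formulates the problem, and Section III describes the sampling scheme and states the main result. Section IV presents the algorithm and compares it with earlier work. Section V proves the lower bounds, Section VI treats communication graphs, and Section VII concludes.

**Notation:** The node set is $\mathcal V=\{1,\dots,m\}$, a prime after a vector denotes transposition, and $e_t$ is the $t$-th unit vector. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(mns/\epsilon)$, where $s$ is given in Assumption 1 and $0<\epsilon\le1/2$. For a binomial variable $X$ we use the Chernoff bounds $\mathbb P\{X>2\mu\}\le e^{-\mu/3}$ if $\mathbb EX\le\mu$, and $\mathbb P\{X\le\mu/2\}\le e^{-\mu/8}$ if $\mathbb EX\ge\mu$. As is customary, all events considered are assumed measurable.

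## II. Robust Convex Optimization with Local Uncertainty

### A. Problem Formulation

Let $\Theta\subset\mathbb R^n$ be compact and convex. We consider
$$
\min_{\theta\in\Theta}\ c'\theta\quad\text{subject to}\quad f_j(\theta,q)\le0,\ \ \forall q\in\mathcal Q_j,\ \forall j\in\mathcal V. \tag{1}
$$
Node $j$ can sample from an unknown distribution $\mathbb P_j$ on $\mathcal Q_j$. No relation among these distributions is assumed.

**Assumption 1 (Convex algebraic constraints).** For all $j$ and $q$, the set $\{\theta\in\mathbb R^n\mid f_j(\theta,q)\le0\}$ is closed and convex. Membership in it is determined by the signs of at most $s$ polynomials in $\theta$ of degree at most $s$.

The coefficients of the polynomials may depend on $q$ arbitrarily. Assumptions of this type are standard in randomized control design [18]. We can take $s=1$ for a linear inequality, $s=2$ for a conic quadratic inequality, and $s=p$ for a $p\times p$ linear matrix inequality.

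### B. Motivating Example

**Example 1 (Identification from several experiments).** Suppose that $m$ laboratories test the same linear system, each with its own input and its own sensor errors. A common robust estimate $v$ of the impulse response solves
$$
\min_{v,t}\ t\quad\text{subject to}\quad\|y_j(q)-U_j(q)v\|\le t,\ \ \forall q\in\mathcal Q_j,\ \forall j\in\mathcal V .
$$
On a bounded domain this is of the form (1) with $s=2$. A guarantee for the average laboratory is not enough, since it allows the bound $t$ to fail always at some of them.

### C. Probabilistic Solutions

The violation probability of node $j$ is $V_j(\theta):=\mathbb P_j\{f_j(\theta,q)>0\}$. For $\rho\in[16,\infty]$, let $\theta^*$ be a solution of the benchmark problem
$$
\min_{\theta\in\Theta}\ c'\theta\quad\text{subject to}\quad V_j(\theta)\le\epsilon/\rho,\ \ \forall j\in\mathcal V, \tag{2}
$$
which we assume to be feasible. The minimum is attained because $V_j$ is lower semicontinuous.

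**Definition 1 ($(\epsilon,\rho)$-solution).** A vector $\theta\in\Theta$ is an $(\epsilon,\rho)$-solution if $c'\theta\le c'\theta^*$ and $V_j(\theta)\le\epsilon$ for all $j\in\mathcal V$.

For $\rho=\infty$, problem (2) is (1) with the constraints imposed almost surely, and Definition 1 is the usual guarantee of the scenario approach. A finite $\rho$ gives the kind of guarantee provided by sampling and discarding [19].

## III. Distributed Sampling Scheme

### A. Rounds and Samples

**Problem 1 (Distributed sampling).** Compute an $(\epsilon,\rho)$-solution with probability at least $2/3$ in the following setup.

- (a) The set $\Theta$, the vector $c$ and the functions $f_j$ are known to all nodes.
- (b) There are $r$ rounds. In each round, node $j$ draws independent samples from $\mathbb P_j$. It may decide when to stop from its own samples and from all earlier messages.
- (c) At the end of each round, every node broadcasts an arbitrary message. The decision is computed from the messages.

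Local computation and shared randomness are free. Let $N(r,\rho)$ be the smallest total number of samples with which Problem 1 can be solved for all data satisfying Assumption 1 and all distributions for which (2) is feasible.

**Theorem 1 (Optimal trade-off).** *There is an absolute constant $C$ with the following property. Let $m\ge C$, $\epsilon\le1/(C\ln^2(mn))$ and*
$$
k=\min\{r,\rho,n\}.
$$
*Suppose that $k\le\sqrt m$ and, if $\rho<\infty$, also that $k\le\sqrt n$. Then*
$$
N(r,\rho)=\tilde\Theta\!\left(\frac{mn}{k\epsilon}\right).
$$

Theorem 1 follows from Theorems 2 and 3 below. For the robust problem on $m\ge n^2$ nodes, it determines the sample complexity for every number of rounds. For constant $\rho$, it shows that no amount of communication improves on independent sampling by more than logarithmic factors.

### B. Reduction to Finite Uncertainty Sets

Any $p$ real polynomials of degree at most $s$ in $d$ variables take at most $(2sp)^{O(d)}$ sign vectors [20, Theorem 6.2.1]. Hence the violation sets of a node have VC dimension $O(n\ln(2ns))$. By the uniform convergence theorem [21], there is an $M$, polynomial in $m,n,s,1/\epsilon$, with the following property. If every node has a pool of $M$ independent samples, then with probability at least $0.99$ all violation frequencies in the pools are within $\epsilon/(16n)$ of $V_j(\theta)$, uniformly in $j$ and $\theta$.

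A node can sample with replacement from its pool and generate an entry only when it is first requested, so the pools cost nothing. For the upper bound we may therefore assume that $\mathbb P_j$ is uniform on $M$ points, provided that we achieve $V_j\le\epsilon/2$. The point $\theta^*$ is kept fixed. It now satisfies $V_j(\theta^*)=0$ if $\rho=\infty$, and otherwise
$$
V_j(\theta^*)\le\epsilon/\rho+\epsilon/(16n). \tag{3}
$$

Let $L=\lceil C_0\ln(mns/\epsilon)\rceil$, where $C_0$ is a large absolute constant. By the sign bound, the vectors $\theta$ produce at most $e^{nL}$ violation patterns on the $mM$ points. The numbers of nodes, iterations and samples in Section IV are polynomial in $m,n,1/\epsilon$ and $L$, so they are at most $e^{L/2}$.

**Lemma 1 (Few nodes are overfitted).** *Let $\alpha>0$ and let $B\ge1$ be an integer. Let every node draw $N_0\ge8(L+2nL/B)/\alpha$ samples, with violation frequency $\hat V_j$. With probability at least $1-e^{-L}$, for every $\theta$ there are fewer than $B$ nodes with $V_j(\theta)\ge\alpha$ and $\hat V_j(\theta)\le\alpha/2$.*

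*Proof.* For a fixed pattern and a fixed set of $B$ nodes, the probability that all of them satisfy both inequalities is at most $e^{-BN_0\alpha/8}\le e^{-BL-2nL}$. There are at most $e^{nL}m^B$ such choices. ∎

## IV. Distributed Algorithm with Optimal Sample Complexity

### A. The Doubling Procedure

We state the procedure abstractly, because it is used twice. There is a set $\mathcal X$ of decisions, and each node has a distribution on a finite set of *tests*. A decision passes or fails each test, and $u_j(x)$ is the probability that $x$ fails a random test of node $j$.

> **Algorithm 1: Doubling procedure with parameters $(R,h,D)$**
>
> 1. **Initialization:** Each node draws $h$ design tests, which it broadcasts, and $h$ validation tests, which it keeps.
> 2. **For** $t=1,\dots,R$ do steps 3–5.
> 3. **Decision:** By a fixed rule that uses only the design tests, select $x_t\in\mathcal X$ that fails at most $D$ design tests in total. Abort if there is none.
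> 4. **Local update:** If $x_t$ fails a validation test of node $j$, then node $j$ raises an *alarm*. It doubles its number of design tests, broadcasts the new ones, and replaces its validation set by $h$ fresh tests.
> 5. **Budget:** Abort if there are more than $\bar N=2000hDR$ design tests.

The procedure takes $R+1$ rounds and, if $mh\le\bar N$, draws at most $4\bar N$ tests. Let $I_j$ be the set of iterations in which node $j$ raises an alarm. Let $Z_j$ be the set of tests of node $j$ that are failed by some $x_t$ with $t\notin I_j$.

**Lemma 2 (Few alarms).** *Suppose that the decisions produce at most $e^D$ failure patterns, that $D\ge\max\{L,m/R\}$ and $h\ge2L$, and that $\bar N$ and $m(R+1)$ are at most $e^{L/2}$. With probability at least $0.99$, Algorithm 1 does not abort in step 5 and, unless it aborts in step 3,*
$$
|I_j|\le L\quad\text{and}\quad\mathbb P(Z_j)\le2L^2/h,\qquad\forall j\in\mathcal V .
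$$

*Proof.* Let $N_j$ be the current number of design tests of node $j$. We first establish two claims.

*Claim 1: Except with probability $e^{-D}$, every iterate satisfies $\sum_jN_ju_j(x_t)\le6D$ when it is selected.*

Fix $x$, and let $F$ be the number of design tests drawn so far that $x$ fails. Since $1-(1-e^{-1})u\le e^{-u/2}$, the process $\exp(\frac12\sum_jN_ju_j(x)-F)$ is a nonnegative supermartingale as the tests are drawn one at a time. It reaches $e^{2D}$ with probability at most $e^{-2D}$. Take a union bound over the patterns, and use $F\le D$ for $x=x_t$.

*Claim 2: Except with probability $m(R+1)e^{-L}$, no validation set survives iterations whose failure sets have a union of probability above $L/h$.*

Generate all tests in advance, fix one validation set, and condition on all other tests. Consider the run in which this set is never allowed to cause an alarm. In that run, take the first union of failure sets, counted from the installation of this set, whose probability exceeds $L/h$. This union does not depend on the validation set, and the true run agrees with the modified run until the set causes an alarm. To survive, the set must therefore avoid the union, which has probability at most $(1-L/h)^h\le e^{-L}$.

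Now condition on all design tests and alarms up to the selection of $x_t$. The current validation set of node $j$ consists of independent tests conditioned to avoid the failure sets that it has survived. If neither claim has failed so far, the union of these sets has probability at most $1/2$. Node $j$ then raises an alarm with probability at most $2hu_j(x_t)$, and the expected number of new design tests is at most
$$
2h\sum_jN_ju_j(x_t)\le12hD .
$$
Initially there are $mh\le hDR$ design tests. By Markov's inequality, the probability that both claims hold and the budget is exceeded is at most $12/1999$.

Within the budget we have $h2^{|I_j|}\le\bar N$, so $|I_j|\le L$. Node $j$ then uses at most $L+1$ validation sets, and Claim 2 gives $\mathbb P(Z_j)\le(L+1)L/h$. ∎

### B. The Complete Algorithm

Fix $k$ with $L^7\le k\le\min\{r,\rho,n\}$, and set
$$
B=\lfloor k/L^7\rfloor,\qquad R=40L^2B,\qquad h=\lceil7000L^4/\epsilon\rceil,
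$$
$$
\alpha=10L^2/h,\qquad\beta=40L\alpha,\qquad\eta=1/(2\cdot10^5hR).
$$
Let $N_0=\lceil8(L+2nL/B)/\alpha\rceil$. If $\rho<\infty$, add $\lceil6L/\eta\rceil$ to $N_0$.

The first run of Algorithm 1 will produce vectors $\theta_1,\dots,\theta_R$, alarm sets $I_j$, and sets $Z_j$ of uncertainty values violated by some $\theta_t$ with $t\notin I_j$. For a nonzero $\lambda\in\mathbb R^R_+$ write $\theta(\lambda)=\sum_t\lambda_t\theta_t/\sum_t\lambda_t$, and define the closed convex cone
$$
\mathcal K_j(q)=\{0\}\cup\{\lambda\in\mathbb R_+^R\setminus\{0\}\mid f_j(\theta(\lambda),q)\le0\}.
$$
If $q\notin Z_j$, this cone contains $e_\tau$ for all $\tau\notin I_j$. For $t\in I_j$ and $a>0$, define
$$
E^a_{jt}(\lambda)=\Big\{q\notin Z_j\ \Big|\ a\lambda_te_t+\sum_{\tau\notin I_j}\lambda_\tau e_\tau\notin\mathcal K_j(q)\Big\},
$$
and let $U^a_{jt}(\lambda)=\mathbb P_j(E^a_{jt}(\lambda))$. This is the probability that the solutions accepted by node $j$ fail to compensate for $\theta_t$ when its weight is magnified by $a$.

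By convexity of the cone, $E^a_{jt}(\lambda)$ is *monotone*: it can only grow when $a\lambda_t$ increases or when another weight decreases. It does not change when $\lambda$ is rescaled, and it is empty when $\lambda_t=0$.

> **Algorithm 2: Distributed scenario algorithm**
>
> 1. **Base sample:** Each node draws and broadcasts $N_0$ samples. Denote their empirical distribution by $\hat{\mathbb P}_j$ and their violation frequency by $\hat V_j$.
> 2. **Scenario solutions:** Run Algorithm 1 with parameters $(R,\,h,\,nL+m/R)$ on $\mathcal X=\{\theta\in\Theta\mid\hat V_j(\theta)\le1/h,\ \forall j\}$. A test of node $j$ is a constraint drawn from $(\mathbb P_j+\hat{\mathbb P}_j)/2$. The rule selects an admissible vector of least cost. Obtain $\theta_t$, $I_j$ and $Z_j$.
> 3. **Weights:** Run Algorithm 1 with parameters $(LR+1,\,8L^2,\,RL+m/R)$ on the unit simplex of $\mathbb R^R$. A test of node $j$ is a batch of $\lceil3L/\beta\rceil$ samples from $\mathbb P_j$. A vector $\lambda$ fails it if, for some $t\in I_j$, more than a fraction $2\beta$ of the batch lies in $E^{2L}_{jt}(\lambda)$. Obtain iterates $\lambda^i$ and alarm sets $J_j$.
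> 4. **Output:** Return $\theta(\lambda)$ for any $\lambda\in\bigcap_j\operatorname{conv}\{\lambda^i\mid i\notin J_j\}$.

**Theorem 2 (Upper bound).** *Under Assumption 1, for every $k$ with $1\le k\le\min\{r,\rho,n\}$,*
$$
N(r,\rho)=\begin{cases}\tilde O\big((mn/k+nk)/\epsilon\big),&\rho=\infty,\\[2pt]\tilde O\big((mn/k+nk+mk)/\epsilon\big),&\rho<\infty.\end{cases}
$$

### C. Proof of Theorem 2

Lemma 3 collects the properties of the scenario solutions. Lemma 4 shows that good weights exist, and Lemma 5 shows that good weights can be averaged.

**Lemma 3 (Scenario solutions).** *With probability at least $0.97$, step 2 of Algorithm 2 does not abort and the following hold.*

- *(a) $c'\theta_t\le c'\theta^*$ for all $t$.*
- *(b) $|I_j|\le L$ and $\mathbb P_j(Z_j)\le4L^2/h$ for all $j$.*
- *(c) For every nonzero $\lambda\in\mathbb R_+^R$, fewer than $B$ nodes have $V_j(\theta(\lambda))\ge\alpha$.*

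*Proof.* We first check that $\theta^*$ is admissible in every iteration, which gives (a). This is clear if $\rho=\infty$. Otherwise (3) and $\epsilon hR=O(k/L)$ give $V_j(\theta^*)\le2\epsilon/k\le\eta/2$. Since $N_0\eta\ge6L$, we have $\hat V_j(\theta^*)\le\eta\le1/h$ for all $j$, except with probability $me^{-L}$. Then $\theta^*\in\mathcal X$, and the expected number of its failures among the first $\bar N$ design tests is at most $\bar N\eta=D/100$. So it fails more than $D$ of them with probability at most $0.01$.

By Lemma 2, $|I_j|\le L$ and $Z_j$ has probability at most $4L^2/h$ under both $\mathbb P_j$ and $\hat{\mathbb P}_j$. This gives (b). By convexity, a constraint violated by $\theta(\lambda)$ either lies in $Z_j$ or is violated by some $\theta_t$ with $t\in I_j$. Hence
$$
\hat V_j(\theta(\lambda))\le4L^2/h+L/h\le\alpha/2,\qquad\forall j\in\mathcal V,
$$
and Lemma 1 gives (c). ∎

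In the next two lemmas we assume the conclusions of Lemma 3.

**Lemma 4 (Existence of good weights).** *There is a nonzero $\lambda^*\in\mathbb R^R_+$ with $U^{2L}_{jt}(\lambda^*)\le\beta$ for all $j\in\mathcal V$ and $t\in I_j$.*

*Proof.* Start from $\lambda=(1,\dots,1)$. Visit the pairs $(j,t)$ with $t\in I_j$ cyclically forever, and halve $\lambda_t$ whenever $U^{2L}_{jt}(\lambda)>\beta$. The weights decrease to a limit $\lambda^*$.

If $\lambda^*_t=0$, then $U^{2L}_{jt}(\lambda^*)=0$. If $\lambda_t^*>0$, then the pair $(j,t)$ satisfies the inequality at all sufficiently late visits. The function $U_{jt}^{2L}$ is lower semicontinuous because the cones are closed, so the inequality holds at $\lambda^*$. It remains to show that some weight is never halved.

Suppose the contrary, and let $\lambda$ be the weight vector at a time when every weight has been halved at least once. Just before the most recent halving of $\lambda_t$, some node $j$ with $t\in I_j$ had $U^{2L}_{jt}>\beta$. The other weights have not increased since then, so monotonicity gives
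$$
U^{4L}_{jt}(\lambda)>\beta. \tag{4}
$$
As $|I_j|\le L$, at least $R/L$ distinct nodes satisfy (4) for some $t\in I_j$.

Obtain a random vector $\tilde\lambda$ by keeping each coordinate of $\lambda$ independently with probability $\pi=1/(10L)$ and setting the others to zero. Fix a pair $(j,t)$ that satisfies (4), and fix $q\in E^{4L}_{jt}(\lambda)$. By separation, there is a vector $g$ whose inner product is nonpositive with every element of $\mathcal K_j(q)$ and positive with $4L\lambda_te_t+\sum_{\tau\notin I_j}\lambda_\tau e_\tau$. Thus $g_\tau\le0$ for $\tau\notin I_j$, and
$$
4L\lambda_tg_t>\sum_{\tau\notin I_j}\lambda_\tau|g_\tau| .
$$

Condition on $t$ being kept. Another index of $I_j$ is kept with probability at most $L\pi=0.1$. By Markov's inequality, $\sum_{\tau\notin I_j}\tilde\lambda_\tau|g_\tau|\ge\lambda_tg_t$ with probability at most $4L\pi=0.4$. If neither event occurs, then $g'\tilde\lambda>0$, so $\theta(\tilde\lambda)$ violates $q$. Unconditionally, this happens with probability at least $\pi/2$.

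Let $X\in[0,1]$ be the fraction of the mass of $E^{4L}_{jt}(\lambda)$ that is violated by $\theta(\tilde\lambda)$, with $X=0$ if $\tilde\lambda=0$. We have shown that $\mathbb EX\ge\pi/2$, so $X\ge\pi/4$ with probability at least $\pi/4$. In that case $V_j(\theta(\tilde\lambda))\ge\pi\beta/4=\alpha$. The expected number of nodes with this property is therefore at least
$$
\frac RL\cdot\frac\pi4=B,
$$
which contradicts Lemma 3(c). ∎

The set $\{V_j\le\epsilon\}$ is not convex in general. The magnification in $U^{2L}_{jt}$ restores convexity up to a factor that does not depend on the number of points averaged.

**Lemma 5 (Averaging).** *Fix $j$. Let $\lambda\ne0$ be a finite sum of vectors $\mu^i\in\mathbb R^R_+$ with $U^{2L}_{jt}(\mu^i)\le4\beta$ for all $i$ and all $t\in I_j$. Then $V_j(\theta(\lambda))\le\epsilon/2$.*

*Proof.* The claim follows from Lemma 3(b) if $I_j$ is empty. Otherwise fix $t\in I_j$, and let $G(q)=\{i\mid q\notin E^{2L}_{jt}(\mu^i)\}$. The mean of $\sum_{i\notin G(q)}\mu^i_t$ under $\mathbb P_j$ is at most $4\beta\lambda_t$. Hence $\sum_{i\in G(q)}\mu^i_t\ge\lambda_t/2$ for all $q$ outside a set of probability $8\beta$.

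For such a $q\notin Z_j$, add the vectors $2L\mu^i_te_t+\sum_{\tau\notin I_j}\mu^i_\tau e_\tau\in\mathcal K_j(q)$ over $i\in G(q)$. Monotonicity and $|I_j|\le L$ then give
$$
|I_j|\lambda_te_t+\sum_{\tau\notin I_j}\lambda_\tau e_\tau\in\mathcal K_j(q). \tag{5}
$$
The average of the vectors in (5) over $t\in I_j$ is $\lambda$. Therefore
$$
V_j(\theta(\lambda))\le\mathbb P_j(Z_j)+8L\beta\le3204L^4/h\le\epsilon/2 . \qquad∎
$$

*Proof of Theorem 2.* If $k<L^7$, one round suffices. Apply Lemma 1 with $B=1$ and $\alpha=\epsilon/2$, and return the cheapest $\theta\in\Theta$ with $\hat V_j(\theta)\le\epsilon/4$ for all $j$. Since $V_j(\theta^*)\le\epsilon/8$, the vector $\theta^*$ is admissible except with probability $me^{-L}$. This uses $\tilde O(mn/\epsilon)$ samples, which is within the stated bound.

Now let $k\ge L^7$, and condition on an outcome of step 2 as in Lemma 3. In step 3, the tests failed by $\lambda$ are determined by the relations $q\in E^{2L}_{jt}(\lambda)$, of which there are at most $mRM\le mnM$. After clearing denominators, each relation is determined by the signs of $s+1$ polynomials of degree at most $s$ in $\lambda$. So there are at most $e^{RL}$ patterns, and Lemma 2 applies.

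Normalize $\lambda^*$ to lie in the simplex. It does not depend on the batches, and it fails each of them with probability at most $Le^{-L}$. Hence it remains admissible throughout step 3, except with probability $Le^{-L/2}$.

By Lemma 2, $|J_j|\le L$, and for $i\notin J_j$ the iterate $\lambda^i$ fails a random batch of node $j$ with probability at most $1/4$. A vector with $U^{2L}_{jt}>4\beta$ would fail it with probability at least $1-e^{-L}$. Thus
$$
U^{2L}_{jt}(\lambda^i)\le4\beta,\qquad\forall t\in I_j,\ \forall i\notin J_j. \tag{6}
$$

There are $LR+1$ iterates, so any $R$ of the convex sets in step 4 contain a common iterate. These sets lie in a simplex of dimension $R-1$, and by Helly's theorem they have a common point $\lambda$. By (6), Lemma 5 and Lemma 3(a), the output $\theta(\lambda)$ is an $(\epsilon,\rho)$-solution. All failure probabilities, including that of the pools, add up to less than $0.1$.

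The algorithm takes at most $3LR\le k\le r$ rounds. Step 1 draws $\tilde O(mn/(k\epsilon))$ samples, and a further $\tilde O(mk/\epsilon)$ if $\rho<\infty$. Step 2 draws $\tilde O((nR+m)/\epsilon)$ samples, and step 3 draws $\tilde O((R^2+m)/\epsilon)$. Since $R\le k\le n$, the theorem follows. ∎

### D. Comparisons with the State-of-the-art

(a) Schildbach et al. [5] reduce the sample size of a constraint that involves only a few directions of the decision space. If every constraint involves all variables, their rule takes of order $mn/\epsilon$ samples. Theorem 2 requires no such structure.

(b) Falsone et al. [6] and Garatti et al. [7] certify the individual and joint risks of a scenario solution for given local sample sizes. Like Lemma 1, their results use the fact that the nodes share one budget of complexity. They do not choose the sample sizes adaptively. By Theorem 3 with $r=1$, no fixed allocation guarantees all individual risks with substantially fewer than $mn/\epsilon$ samples.

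(c) The closest results are in collaborative learning. For a class of VC dimension $n$, a total of $\tilde O((m+n)/\epsilon)$ samples and $O(\ln m)$ rounds suffice [8]–[10]. With $r$ rounds the overhead is $m^{\Theta(1/r)}$ [11]. These methods output a majority vote of hypotheses, which is not a decision vector and cannot serve as a controller or an estimate. Theorem 1 shows that a single vector obeys a different law, with overhead $m/r$.

(d) Zhang et al. [12] show that proper learners can lose the benefit of collaboration in the agnostic setting. For convex programs, the case $\rho<\infty$ of Theorem 1 gives the rate at which this benefit returns as the slack $\rho$ grows.

## V. Lower Bounds for Linear Constraints

**Theorem 3 (Lower bound).** *There is an absolute constant $C$ with the following property. If $m\ge C$, $\epsilon\le1/(C\ln^2(mn))$ and $k=\min\{r,\rho,n\}\le m/C$, then*
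$$
N(r,\rho)\ge\frac{mn}{Ck\epsilon\ln^3(mn)} .
$$
*This holds even if $c=0$, $\Theta$ is a polytope and every $f_j(\cdot,q)$ is affine.*

### A. Encoding Hidden Symbols in Constraints

Suppose that node $j$ holds a hidden symbol $z_j$. A *claim system* consists of the following objects.

- There are $W$ *slots*. Certain pairs $(\sigma,j)$ of a slot and a node carry a statement about $z_j$. Each node belongs to at most $\kappa$ pairs.
- There is a finite set of *candidates*. A candidate leaves each slot empty or fills it with one node paired with that slot.

A candidate is *valid* if the statements of all the pairs that it uses are true. A set $S$ of candidates *exposes* the statement of $(\sigma,j)$ if some member of $S$ fills $\sigma$ with $j$ and no member fills $\sigma$ with another node. Let
$$
\ell=\lceil\log_2(200m\kappa n)\rceil,\qquad K=\lfloor n/(W(\ell+2))\rfloor .
$$

**Lemma 6 (Encoding).** *Suppose that $K\ge1$ and $4\kappa\ell\epsilon\le1$. There are a polytope $\Theta\subset\mathbb R^n$, affine constraint functions, and for each $z=(z_1,\dots,z_m)$ a random choice of the distributions $\mathbb P_j$, such that the following hold.*

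- *(a) Every valid candidate yields a point of $\Theta$ with $V_j=0$ for all $j$.*
- *(b) Every $\theta\in\Theta$ determines a nonempty set $S$ of candidates. If $V_j(\theta)\le\epsilon$ for all $j$, then $S$ exposes no false statement.*
- *(c) Except with probability $0.01$, an algorithm that draws $N$ samples can be simulated by reading at most $4\ell\epsilon N/K$ symbols. The symbol $z_j$ is read only at a moment when node $j$ draws a sample.*

*Proof.* For a candidate $\gamma$, let $y_\sigma(\gamma)=(1,j,j^2)$ if $\gamma$ fills $\sigma$ with $j$, and let $y_\sigma(\gamma)=0$ if $\sigma$ is empty. The decision is $\theta=(y,x)$. The vector $y$ ranges over the convex hull of the vectors $y(\gamma)\in\mathbb R^{3W}$. The vector $x$ has entries $x_{\sigma,a,i}\in[-1,1]$ for $1\le a\le K$ and $1\le i<\ell$. This gives at most $n$ variables, and we pad with unused ones. Write $y_\sigma=(y_{\sigma0},y_{\sigma1},y_{\sigma2})$, and set
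$$
x_{\sigma,a,0}=x_{\sigma,a,\ell}=y_{\sigma0},\qquad d_{\sigma j}(y)=j^2y_{\sigma0}-2jy_{\sigma1}+y_{\sigma2}.
$$

For each pair $(\sigma,j)$ and each $a$, node $j$ has a *chain* of $2\ell$ inequalities
$$
\pm(x_{\sigma,a,i}-\xi_ix_{\sigma,a,i-1})\le2d_{\sigma j}(y),\qquad i=1,\dots,\ell. \tag{7}
$$
The signs $\xi_i\in\{-1,1\}$ are drawn independently for different chains. They are uniform subject to $\prod_i\xi_i=1$ if the statement of $(\sigma,j)$ is true, and to $\prod_i\xi_i=-1$ if it is false. Under $\mathbb P_j$, each inequality of node $j$ has probability $2\epsilon/K$. The total is at most $4\kappa\ell\epsilon\le1$, and the remaining mass goes to a vacuous constraint.

(a) Take $y=y(\gamma)$. In an empty slot set $x=0$. If $\gamma$ fills $\sigma$ with $j$, set $x_{\sigma,a,i}=\xi_1\cdots\xi_i$, using the signs of node $j$. Since the statement is true, this agrees with $x_{\sigma,a,\ell}=1$ and satisfies (7) for node $j$. For any other node $\hat\jmath$, the right side of (7) is $2(j-\hat\jmath)^2\ge2$, so (7) holds as well.

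(b) Let $S$ be the support of a fixed representation of $y$ as a convex combination of the $y(\gamma)$. If $S$ exposes the statement of $(\sigma,j)$, then $d_{\sigma j}(y)=0$ and $y_{\sigma0}>0$. If the statement is false, the inequalities of any one chain would give $y_{\sigma0}=-y_{\sigma0}$. Hence each of the $K$ chains contains a violated inequality, and $V_j(\theta)\ge2\epsilon$.

(c) Let $T_0=\lfloor K/(4\ell\epsilon)\rfloor$. A sample falls in a given chain with probability $4\ell\epsilon/K$. So the chain receives $\ell$ or more of the first $T_0$ samples of its node with probability at most $1/\ell!$. The probability that this happens for some chain is at most $m\kappa K/\ell!\le0.01$.

Any $\ell-1$ signs of a chain are independent and uniform, whatever $z$ is. Outside the above event, the first $T_0$ samples of node $j$ can therefore be generated without knowing $z_j$. If the node asks for more, read $z_j$ and draw the remaining signs from their conditional law. At most $N/(T_0+1)$ symbols are read. ∎

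### B. The Cost of Few Rounds

Let $p=20r$, and let $w=2^b$ be the largest power of two with $pw\le m$. Suppose that $w\ge16$. Arrange $pw$ nodes in $p$ layers, and index each layer by $\{0,1\}^b$. The symbols of layer $i$ form a uniformly random permutation $v\mapsto z_{i,v}$ of $\{0,1\}^b$, independently for different layers. The *true path* is given by $v_1=0$ and $v_{i+1}=z_{i,v_i}$.

**Lemma 7 (Pointer chasing).** *Consider a procedure with $2r$ phases, in each of which it reads symbols adaptively, either from odd layers only or from even layers only. If it reads at most $Q=pw/100$ symbols, it finds $(v_1,\dots,v_{p+1})$ with probability less than $1/3$.*

*Proof.* Call the first unread node of the true path the *frontier*. Whenever half of a layer has been read, let the procedure read the rest of that layer, beginning with the frontier if it lies there. There are now at most $2Q$ reads, and at least $w/2$ nodes of a layer are unread whenever the frontier is read in it.

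The symbols read so far form disjoint directed paths. When the frontier is read in layer $i$, its symbol is uniform over the at least $w/2$ positions of layer $i+1$ that have no known predecessor. The frontier advances by $1+X$ layers, where $X$ is the number of read nodes on the known path that starts at this position. Thus the conditional mean of $X$ is at most $2/w$ times the number of read nodes on maximal known paths that start in layer $i+1$.

A read node is counted in this way at most once. Indeed, the start of its maximal path can only move to lower layers, while the frontier moves strictly upward. Hence $\mathbb E\sum X\le4Q/w=0.04p$.

An advance with $X=0$ changes the parity of the frontier, so it occurs at most once per phase. The total advance is therefore at most $2r+2\sum X$, whose mean is at most $0.18p$. The whole path is thus read with probability at most $0.18$. Otherwise, the symbol of the frontier is guessed correctly with probability at most $2/w\le1/8$. ∎

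The corresponding claim system has a slot for each layer, bit position and bit value. In this slot, each node of the layer carries the statement that the given bit of its symbol has the given value. Thus $\kappa=2b$ and $W=2bp$.

The candidates are all sequences $(\hat v_1=0,\hat v_2,\dots,\hat v_{p+1})$. For each $i$, a candidate fills with node $(i,\hat v_i)$ the $b$ slots of layer $i$ that match the bits of $\hat v_{i+1}$. The true path is a valid candidate.

Suppose that $S$ contains another candidate. Take the least $i$ for which some member has $\hat v_{i+1}\ne v_{i+1}$. All members use the node $(i,v_i)$ in layer $i$, so the slot of a wrong bit exposes a false statement. By Lemma 6, the encoded problem is robustly feasible, and every $(\epsilon,\rho)$-solution reveals the true path.

### C. The Cost of Small Slack

Now let $\rho<\infty$. Let $z_j=1$ for one uniformly chosen node $j<m$, and $z_j=0$ for all others. Put $\kappa=\lceil\log_2m\rceil+2$, and take $\kappa$ groups of $\lceil768\rho\rceil$ slots each. Pair each node $j<m$ with one slot in every group, with the statement "$z_j=1$". Candidate $j$ fills its $\kappa$ slots with node $j$ and leaves the others empty.

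**Lemma 8 (Expansion).** *The pairs can be chosen so that every nonempty set of $t\le\lceil2\rho\rceil$ candidates fills more than $3\kappa t/4$ slots.*

*Proof.* Choose the slots independently and uniformly. For a fixed set, each of the $\kappa t$ choices repeats an earlier one with conditional probability at most $2^{-8}$. So there are $\kappa t/4$ or more repetitions with probability at most $2^{\kappa t}2^{-2\kappa t}$. Finally, $\sum_{t\ge1}m^t2^{-\kappa t}<1$. ∎

Apply Lemma 6, and give node $m$ the constraints $y_{\sigma0}\le0$, one for each slot and each with probability $\epsilon/(\rho\kappa)$. Their total probability is at most $769\epsilon\le1$, and they do not depend on $z$. The point given by the valid candidate has $V_m=\epsilon/\rho$, so (2) is feasible.

Let $S$ be the set determined by an $(\epsilon,\rho)$-solution. Since $V_m\le\epsilon$, its members fill at most $\rho\kappa$ slots. By Lemma 8, $|S|<\lceil2\rho\rceil$, and then more than $\kappa|S|/2$ slots are filled by exactly one member. If $|S|\ge2$, there are more than $\kappa$ such slots, so one of them is filled by an invalid candidate and exposes a false statement. A single invalid candidate also exposes a false statement. Hence $S$ consists of the valid candidate alone, and the solution reveals the node with $z_j=1$.

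### D. Proof of Theorem 3

We first show that $N(r,\rho)\ge m/(12\epsilon)$. Take a scalar decision in $[-1,1]$, a uniformly random node and a uniformly random sign $\xi$. This node has the constraint $\xi\theta\ge1$ with probability $2\epsilon$, and all other constraints are vacuous. The only solution is $\theta=\xi$. An algorithm with $N$ samples sees the constraint with probability at most $2\epsilon N/m$, so it succeeds with probability at most $1/2+2\epsilon N/m$. This gives the bound and settles the case $k=n$.

If $k=r$, use the system of Section V-B. Within a round, the draws of a node do not depend on the current draws of other nodes. Each round can thus be simulated by one phase for the odd layers and one for the even layers. By Lemmas 6 and 7, the simulation must be allowed more than $pw/100\ge m/200$ reads.

If $k=\rho$, use the system of Section V-C. With $Q$ reads, the special node is found with probability at most $(Q+1)/(m-1)$. So again more than $m/200$ reads are needed, whatever the number of rounds.

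In both cases $\kappa=O(\ln m)$, $W=O(k\ln m)$ and $\ell=O(\ln(mn))$, so the hypothesis on $\epsilon$ gives $4\kappa\ell\epsilon\le1$. If $K\ge1$, then Lemma 6(c) yields
$$
N(r,\rho)\ge\frac m{200}\cdot\frac K{4\ell\epsilon}\ge\frac{mn}{1600\,W\ell(\ell+2)\epsilon},
$$
as required. If $K=0$, then $n=O(k\ln^2(mn))$, and the bound $m/(12\epsilon)$ suffices. ∎

## VI. Application: Communication Graphs

Suppose now that the nodes communicate over a strongly connected directed graph of diameter $\Delta$. In each of $T\ge\Delta$ steps, they draw samples and then send arbitrary messages to their out-neighbors. All nodes must output the same decision.

**Corollary 1 (Sample complexity on a graph).** *Fix $\nu>0$. Suppose that the graph has two sets of at least $\nu m$ nodes such that every directed path from either set to the other has length at least $\nu\Delta$. Then Theorem 1 holds for this graph with $r=\lfloor T/\Delta\rfloor$ and with constants that depend on $\nu$.*

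*Proof.* Flooding implements one round in $\Delta$ steps, which gives the upper bound. The lower bounds for $k=\rho$ and $k=n$ hold for any number of rounds.

For $k=r$, place the odd layers of Section V-B in one set and the even layers in the other, and give all remaining nodes vacuous constraints. Divide time into windows of $\lceil\nu\Delta\rceil$ steps. Within a window, the draws in one set cannot depend on the draws in the other, so the window can be simulated by two phases. The proof of Theorem 3 now applies with $O(r/\nu)$ rounds and $\Omega(\nu m)$ nodes. ∎

In the range of Theorem 1, and for $\rho=\infty$, $T$ steps therefore save a factor $\tilde\Theta(\min\{T/m,n\})$ on a directed or undirected cycle, and $\tilde\Theta(\min\{T/\sqrt m,n\})$ on a square grid. On a graph of logarithmic diameter, Theorem 1 directly gives $\tilde\Theta(\min\{T,n\})$, since a round can simulate a step. These cases include the cycle and random graphs used in the experiments of [1].

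## VII. Conclusion

For nodes with different uncertain constraints, we showed that cooperation reduces the sample complexity of the scenario approach by the factor $\min\{r,\rho,n\}$, and that this is optimal up to logarithmic factors in the range of Theorem 1. Our bounds do not match when this factor exceeds $\sqrt m$, or when $\rho$ is finite and it exceeds $\sqrt n$.

The results concern samples and rounds in the worst case. The logarithmic factors are large and have not been optimized. Algorithm 2 involves nonconvex selection steps and, unlike the algorithms of [1], broadcasts samples. Reaching the same trade-off with efficient local computation and short messages remains open.
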